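# ABOUT THE CONVEX HULL OF A ONE-PARAMETER DISJUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** By Balas' theorem and its conic extensions, the convex hull of finitely many semidefinitely representable sets is semidefinitely representable. We study this property for a continuum of components that depend polynomially on a parameter in a compact interval. Let the components be linear images of one convex body with the origin in its interior. Let the body be given by linear constraints and by polynomial constraints with positive definite Hessians, the active gradients being independent. We prove that the hull is representable for every such family if and only if the body is a polytope or is given by a single constraint. In particular, the theorem fails for a disc cut by a line. We also prove representability for bounded moving components given by one strictly feasible polynomial inequality with positive definite Hessian. Finally, the theorem holds for all polynomial families of affine images of the $\ell_p$-ball, in dimension at least two, exactly when $p=1,2,\infty$.

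**Keywords:** Disjunctive programming, semidefinite representation, duality, sums of squares.

## 1. INTRODUCTION

Put $\Omega=[-1,1]$, and let $\{M_t\}_{t\in\Omega}$ be convex sets in $\mathbf R^n$ with compact union. We call them components. The problem

$$\sup\Big\{\langle c,x\rangle \;\Big|\; x\in\bigcup_{t\in\Omega}M_t\Big\}\tag{1.1}$$

is a disjunctive program with a continuum of components. Eremin [6] developed Lagrangian duality for such programs, and in his Remark 2.3 he pointed to the case where the index is time. His dual problem has one vector of multipliers for every $t$. We ask when a finite dual exists. The answer depends only on the set

$$H=\operatorname{conv}\bigcup_{t\in\Omega}M_t .\tag{1.2}$$

**Definition 1.1.** A set is *representable* (a spectrahedral shadow) if it has the form $\{x\mid\exists\xi: L(x,\xi)\succeq0\}$, where $L$ is an affine map into real symmetric matrices.

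Representability is preserved by affine images and preimages, finite intersections and polarity. The set $H$ is representable if and only if the cone

$$P(H)=\{(\gamma,c)\mid\langle c,x\rangle\le\gamma\ \ \forall x\in H\}$$

is representable [19]. In that case (1.1) has an exact dual $\min\{\gamma\mid\exists\xi:L(\gamma,c,\xi)\succeq0\}$, with one $L$ serving all objectives $c$.

**Definition 1.2.** Let $B\subset\mathbf R^m$ be a compact convex set with $0\in\operatorname{int}B$. We say that $B$ has the *affine Balas property* if $H$ is representable for every family

$$M_t=A(t)B+a(t),$$

where $n$ is arbitrary, $A(t)$ is a polynomial $n\times m$ matrix and $a(t)$ is a polynomial vector. It has the *linear Balas property* if this holds whenever $a=0$.

For a finite index set, Balas [1] gave a lifted description of the hull of polyhedra. It was extended to convex components in [4] and to representable ones in [9]. For index sets of dimension two, Scheiderer [18] showed that representability can fail even when the components are points.

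In dimension one, the hull of a compact semialgebraic curve is representable [17]. This covers semialgebraic families of polytopes. Polynomial families of affine images of a Euclidean ball are covered by the matrix Fejér–Riesz theorem. Slicing the surfaces of [18] gives one-parameter counterexamples, but their components are hulls of curves of high degree. To our knowledge, the question was open for components given by ordinary convex constraints, even for one quadratic and one linear inequality.

We prove the following results.

1. A transversal corner next to a positively curved piece of the boundary destroys the linear Balas property (Theorem 3.2).
2. For bounded components $M_t=\{x\mid F(t,x)\le0\}$, where $F$ is a polynomial with positive definite Hessian in $x$ and Slater's condition holds, $H$ is representable (Theorem 4.2, Corollary 4.3).
3. Let $B$ be given by linear constraints and polynomial constraints with positive definite Hessians, with independent active gradients. Then $B$ has the linear Balas property exactly when it is a polytope or is given by one constraint (Theorem 4.4).
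4. For $m\ge2$, the $\ell_p$-ball has the affine Balas property exactly when $p\in\{1,2,\infty\}$. It has the linear one exactly when the conjugate exponent is $1$, $\infty$ or an even integer (Theorem 5.2).

We do not decide whether every smooth body in item 3 also has the affine property. Our proof of item 2 gives no bound on the size of the representation.

## 2. POLYNOMIAL CURVES IN A CONVEX SET

For a convex set $K$, let $K[d]$ be the set of polynomial maps $q$ of degree at most $d$ with $q(t)\in K$ for all $t\in\Omega$. In the terminology of [6] this is a conjunctive constraint. We write $B^\circ$ for the polar of $B$.

**Lemma 2.1.** *The body $B$ has the linear Balas property if and only if $B^\circ[d]$ is representable for all $d$. It has the affine Balas property if and only if $P(B)[d]$ is representable for all $d$.*

**Proof:** Let $A$ and $a$ have degree at most $d$. If $a=0$, then $H^\circ=\{c\mid A(\cdot)^Tc\in B^\circ[d]\}$ and $H=H^{\circ\circ}$. For

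$$A(t)y=(y,ty,\dots,t^dy)\tag{2.1}$$

the map $c\mapsto A(\cdot)^Tc$ is an isomorphism. This proves the first statement.

In general, $(\gamma,c)\in P(H)$ if and only if $(\gamma-\langle c,a(\cdot)\rangle,A(\cdot)^Tc)\in P(B)[d]$. This correspondence is an isomorphism when $A(t)y+a(t)=(t,\dots,t^d,y,ty,\dots,t^dy)$. ❑

**Remark 2.1.** A symmetric matrix polynomial that is positive semidefinite on $\Omega$ equals $S_0+(1-t^2)S_1$. Here $S_0,S_1$ are sums of matrix squares whose degrees are bounded in terms of its degree [5]. Hence $P(B)[d]$ is representable whenever $P(B)$ is given by a linear matrix inequality without extra variables. In particular, polytopes and ellipsoids have the affine Balas property.

The next lemma is our test for non-representability. It rests on the factorization of slack functions [8], in the semialgebraic form used in [7, 18]. Sums of squares with fractional exponents were used as an obstruction in [3].

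**Lemma 2.2.** *Let $K[d]$ be representable. Let $z(t,\varepsilon)$ be a polynomial map of degree at most $d$ in $t$, with values in $K$ for all small $|t|$ and small $\varepsilon>0$. Let $\ell_y$, for small $y>0$, be a semialgebraic family of affine functions with bounded coefficients, nonnegative on $K$. Let $\nu,w>0$ be rational, and suppose that the finite limit*

$$\theta_0(\tau,Y)=\lim_{\varepsilon\to0+}\varepsilon^{-2w}\,\ell_{\varepsilon^\nu Y}\big(z(\varepsilon\tau,\varepsilon)\big)$$

*exists on a set $Z\subset\mathbf R\times(0,\infty)$. Then $\theta_0=\sum_jG_j^2$ on $Z$. The sum is finite, and each $G_j$ is a finite linear combination of monomials $\tau^iY^h$ with integer $i\ge0$, rational $h\ge0$ and $i+\nu h\le w$.*

**Proof:** 1) Let $K[d]=\{q\mid\exists\xi:L(q,\xi)\succeq0\}$. Restrict $(q,\xi)$ to the affine hull of the feasible set and delete the common kernel of the matrices $L$. The inequality becomes strictly feasible. Append to $L$ a diagonal entry $1$. By semidefinite duality, every affine function that is nonnegative on $K[d]$ equals $\operatorname{tr}(VL(q,\xi))$ on the feasible set, for some $V\succeq0$.

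Fix a small $\rho>0$. For $s\in\Omega$ and small $\varepsilon>0$, the curve $t\mapsto z(\rho(t-s),\varepsilon)$ belongs to $K[d]$. Let $U(s,\varepsilon)\succeq0$ be the value of $L$ at a lift of this curve. Let $V(t,y)\succeq 0$ correspond to the function $q\mapsto\ell_y(q(t))$. Both choices can be made semialgebraically [2]. In the Frobenius norm,

$$\ell_y\big(z(\rho(t-s),\varepsilon)\big)=\big\|V(t,y)^{1/2}\,U(s,\varepsilon)^{1/2}\big\|^2.\tag{2.2}$$

2) Each entry of $V^{1/2}$ is continuous outside an algebraic curve and satisfies a polynomial equation over $\mathbf R[t,y]$ with nonzero discriminant. For all but finitely many $s$, the equation of the curve, the leading coefficient and the discriminant have no zeros with $y\ne0$ in a complex neighbourhood of $(s,0)$. Fix an $s\in(-1,1)$ with this property for all entries.

By Puiseux's theorem with a parameter, near $(s,0)$ and for $y>0$ each entry of $V^{1/2}$ is a convergent series in $t-s$ and $y^{1/\kappa}$, divided by a power of $y$. For this $s$, the entries of $U^{1/2}$ are Puiseux series in $\varepsilon$. The entries of the product in (2.2) are bounded, so they contain no negative powers of $y$ or $\varepsilon$. Enlarging $\kappa$ and renaming $\rho(t-s)$ as $t$, we obtain

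$$\ell_y(z(t,\varepsilon))=\sum_jg_j(t,\varepsilon,y)^2,$$

where the $g_j$ are convergent power series in $t,\varepsilon^{1/\kappa},y^{1/\kappa}$.

3) Substitute $t=\varepsilon\tau$ and $y=\varepsilon^\nu Y$. The coefficient $G_j$ of $\varepsilon^w$ in $g_j$ has the required form. At a point of $Z$ we have $\sum g_j^2=O(\varepsilon^{2w})$, so all lower coefficients vanish there. Hence $\theta_0=\sum G_j^2$ on $Z$. ❑

## 3. COMPONENTS WITH A CORNER

We begin on the conjunctive side. The obstruction is a boundary arc whose analytic continuation enters the set.

**Theorem 3.1.** *Let $K$ be a closed convex semialgebraic set. Suppose that some plane section of $K$ is given, near the origin of affine coordinates $(u,v)$, by $v\ge\varphi(u)$ with $\varphi(0)=0$. Suppose that there are an analytic function $f$, an integer $k\ge1$ and $\gamma>0$ such that, for small $|u|$,*

$$\varphi(u)=f(u)\quad(u\ge0),\qquad\varphi(u)\le f(u)-\gamma u^{2k}\quad(u\le0).$$

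*Then $K[d]$ is not representable for $d\ge6k+2$.*

**Proof:** The curves lying in the plane form an affine section of $K[d]$. We may therefore assume that $K$ is planar.

1) Put

$$\pi=t(t^2-\varepsilon^2),\qquad\omega=(4t-\varepsilon)(4t-3\varepsilon).$$

On the closed cone $\{\varepsilon\ge0,\ \pi\ge0\}$ the form $\omega$ is positive outside the origin. So on that cone it is at least a positive multiple of $t^2+\varepsilon^2$. Let $f_{2k}$ be the Taylor polynomial of $f$ of degree $2k$, and define $z=(u,v)$ by

$$u=\pi,\qquad v=f_{2k}(\pi)+\pi^{2k}\omega .$$

This map has degree $6k+2$, and

$$v-f(u)=\pi^{2k}\big(\omega+O(|\pi|)\big).\tag{3.1}$$

Let $|t|$ and $\varepsilon>0$ be small. If $\pi\ge0$, then (3.1) is nonnegative, because $\pi$ is a cubic form. If $\pi<0$, then $v-\varphi(u)\ge\pi^{2k}(\gamma+\omega+O(|\pi|))\ge0$. Thus $z(t,\varepsilon)\in K$.

2) For small $y>0$ the tangent function $\ell_y(u,v)=v-f(y)-f'(y)(u-y)$ is nonnegative on $K$. Assume that $K[d]$ is representable. From now on $\pi$ and $\omega$ stand for $\pi(\tau,1)$ and $\omega(\tau,1)$.

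Apply Lemma 2.2 with $\nu=3$, $w=3k+1$ and $Z=\{Y=\pi>0\}$. On $Z$ we have $y=u$, so (3.1) gives $\theta_0=\pi^{2k}\omega$. Moving integer powers of $\pi$ into the polynomial coefficients, we get on $\{\pi>0\}$

$$\pi^{2k}\omega=\sum_jG_j^2,\qquad G_j=\sum_{0\le h<1}P_{jh}(\tau)\,\pi^h,\qquad\deg P_{j0}\le3k+1 .\tag{3.2}$$

3) Each of the simple roots $-1,0,1$ of $\pi$ is a boundary point of $\{\pi>0\}$. By (3.2), every $G_j$ vanishes there to order at least $k$. The orders of its nonzero terms $P_{jh}\pi^h$ are distinct modulo $1$, so each term vanishes to order at least $k$. Since $h<1$, it follows that $P_{jh}=\pi^kR_{jh}$ with polynomials $R_{jh}$, and $\deg R_{j0}\le1$.

Divide (3.2) by $\pi^{2k}$ and let $\tau$ tend to a root. We find that $\omega=\sum_jR_{j0}^2$ at three points. Both sides have degree at most two, so they coincide. But $\omega(1/2,1)=-1$, a contradiction. ❑

**Remark 3.1.** The theorem applies with $k=1$ to the convex hull of two disjoint discs. So the polynomial curves of degree $8$ inside this set have no semidefinite description. Non-exposed points of this kind were known to obstruct Lasserre's relaxation [14]; with a time parameter they obstruct every lift. The choice of $\pi$ and $\omega$ was suggested by the failure of a single cubic to generate all polynomials that are nonnegative where it is nonnegative [12].

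**Theorem 3.2.** *Let $B\subset\mathbf R^m$ be a compact convex semialgebraic set with $0\in\operatorname{int}B$. Suppose that near a point $y^0$ it is given by $F_1\le0$, $F_2\le0$, where $F_1,F_2$ are analytic and vanish at $y^0$. Suppose that their gradients at $y^0$ are independent and that $\nabla^2F_1(y^0)\succ0$. Then*

$$\operatorname{conv}\{(y,ty,\dots,t^8y)\mid y\in B,\ t\in\Omega\}\tag{3.3}$$

*is not representable.*

**Proof:** By (2.1), it is enough to verify the hypothesis of Theorem 3.1 for $K=B^\circ$ with $k=1$. Put $n_i=\nabla F_i(y^0)$ and $Q=\nabla^2F_1(y^0)$. Let $\sigma$ be the support function of $B$, and put

$$\psi(u)=\sigma(n_1-un_2)-\langle n_1-un_2,y^0\rangle .$$

1) Both $n_1$ and $n_2$ are outer normals of $B$ at $y^0$. Hence $\psi(u)=0$ for $u\le0$.

2) Since $Q\succ0$, the system $F_1(y)=0$, $\lambda\nabla F_1(y)=n_1-un_2$ has an analytic solution $y(u),\lambda(u)$ with $y(0)=y^0$, $\lambda(0)=1$. Its derivatives at $0$ satisfy

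$$\langle n_1,\dot y\rangle=0,\qquad\dot\lambda n_1+Q\dot y=-n_2 .$$

By independence, $\dot y\ne0$. Therefore $\langle n_2,\dot y\rangle=-\eta$, where $\eta=\langle Q\dot y,\dot y\rangle>0$. For small $u>0$ we thus have $F_2(y(u))<0$. So $y(u)$ lies in $B$, and $n_1-un_2$ is an outer normal there. Consequently, for small $u\ge0$ the function $\psi$ agrees with the analytic function

$$\langle n_1-un_2,\,y(u)-y^0\rangle=\tfrac12\eta u^2+O(u^3).$$

3) On the plane of vectors $q=\beta n_1-un_2$ put $v=1-\langle q,y^0\rangle$. Since $\langle n_1,y^0\rangle=\sigma(n_1)>0$, the pair $(u,v)$ is a system of affine coordinates, and $\beta$ has a positive value $\beta_0$ at its origin. Near the origin, the condition $\sigma(q)\le1$ reads $v\ge\beta\psi(u/\beta)$.

For $u\le0$ this means $v\ge0$. For $u\ge0$ the implicit function theorem turns it into $v\ge f(u)$, where $f$ is analytic and $f(u)=\eta u^2/(2\beta_0)+O(u^3)$. This is the required hypothesis. ❑

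**Remark 3.2.** The simplest example is $B=\{y\in\mathbf R^2\mid y_1^2+y_2^2\le1,\ 2y_1\ge-1\}$. It also yields an example with full-dimensional components, namely

$$M_t=\{(x^0,\dots,x^8)\mid x^0\in B,\ \|x^i-t^ix^0\|_\infty\le1\ \ (1\le i\le8)\}.$$

Their hull $H$ is the sum of (3.3) and a cube. The set (3.3) is the intersection of the translates $H-e$ over the vertices $e$ of the cube, so $H$ is not representable.

**Corollary 3.3.** *Let $B$ be a compact convex semialgebraic set that is not a polytope. Then there are a polyhedron $\Pi$ and polynomial data $A,a$ such that the hull of the components $A(t)(B\cap\Pi)+a(t)$ is not representable.*

**Proof:** By Klee's theorem [11], some plane section of $B$ is not a polygon. Its boundary contains an analytic arc with a point of nonzero curvature. Near this point the section is given by $F\le0$, with $F$ analytic and $\nabla F\neq0$. The function $F_1=F+CF^2$ has positive definite Hessian at the point if $C$ is large. Cut the section by a line through this point and an interior point. Move the origin into the resulting planar body and apply Theorem 3.2. ❑

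## 4. SMOOTH COMPONENTS

We shall produce sums of squares certificates of bounded degree. Following Scheiderer [17], we obtain the degree bound by working over a real closed field with infinitesimals.

For a commutative $\mathbf R[t]$-algebra $\mathcal A$, let $T=T(\mathcal A)$ be the set of elements $\sigma_0+(1-t^2)\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares. It is closed under addition and multiplication. A *point* of $\mathcal A$ is a homomorphism into a real closed field under which $|t|\le1$. A *real point* is one with values in $\mathbf R$. We call $\mathcal A$ *Archimedean* if for each $f\in\mathcal A$ there is an integer $k$ with $k-f\in T$.

We use four known facts.

- **(A)** If $\mathcal A$ is Archimedean and $f>0$ at all real points, then $f\in T$ ([13], Chapter 5).
- **(B)** If $\mathcal A$ is Archimedean, $f\ge0$ at all real points and $f\in T+f^2\mathcal A$, then $f\in T$ ([13], Chapter 9).
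- **(C)** If $\mathcal A$ is Archimedean and $f\in T(\mathcal A_{\mathfrak n})$ for every maximal ideal $\mathfrak n$, then $f\in T$ (the local-global principle [15]).
- **(D)** If $\mathcal A$ is local and $f>0$ at all points, then $f\in T$ [16].

Let $R$ be a real closed field properly containing $\mathbf R$. Let $O$ be its ring of finite elements and $\mathfrak o$ the ideal of infinitesimals. For every prime ideal $\mathfrak p$ of $O$, the ring $O_{\mathfrak p}$ is a convex henselian valuation ring of $R$ with real closed residue field $k_{\mathfrak p}$. For standard properties of étale algebras and henselian rings we refer to [20].

The next lemma adapts the argument of [17] from curves defined over $\mathbf R$ to curves defined over $O$. We need this generality because our curve will depend on the objective $c$.

**Lemma 4.1.** *Let $\mathcal C$ be an étale $O[t]$-algebra and $\mu\in\mathcal C$. Suppose that $\mathcal C/(\mu^2)$ is Archimedean, and that $\chi(\mu)\ge0$ for every $O$-homomorphism $\chi:\mathcal C\to R$ with $|\chi(t)|\le1$. Then $\mu\in T+\mu^2\mathcal C$.*

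**Proof:** We apply (C) to $\mathcal C/(\mu^2)$. It suffices to show that $\mu\in T(\mathcal L)$, where $\mathcal L=\mathcal C_{\mathfrak n}$ and $\mathfrak n$ is a maximal ideal containing $\mu$. We may assume that $\mu\ne0$ in $\mathcal L$.

Put $\mathfrak p=\mathfrak n\cap O$. For every prime $\mathfrak q\subset\mathfrak p$ the local ring $\mathcal L/\mathfrak q\mathcal L$ is a domain, being essentially étale over the normal domain $(O/\mathfrak q)[t]$. The ring $\mathcal L/\mathfrak p\mathcal L$ is the local ring of a closed point on a smooth curve over $k_{\mathfrak p}$, so it is a discrete valuation ring.

1) We show that $\mu=a\mu_1$ with $0<a\in O$ and $\mu_1\in\mathcal L\setminus\mathfrak p\mathcal L$.

The localization of $\mathcal L$ at $\mathfrak p\mathcal L$ is a local étale extension of the valuation ring $O[t]_{\mathfrak p[t]}$. It is therefore a valuation ring with the same value group, which is that of $O_{\mathfrak p}$. Hence $w\mu=aw'$ with $0<a\in O$ and $w,w'\in\mathcal L\setminus\mathfrak p\mathcal L$.

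Since $w$ is not a zero divisor modulo $\mathfrak p\mathcal L$, the fibre criterion for flatness shows that $\mathcal L/w\mathcal L$ is flat over $O$, hence torsion-free. Thus $w'=w\mu_1$ for some $\mu_1\in\mathcal L$, and the claim follows. As $a$ is a square, it remains to prove that $\mu_1\in T(\mathcal L)$.

2) We show that $\mu_1\ge0$ at all points of $\mathcal L$.

Write $\mu_1=\mu'/w^2$ with $\mu',w\in\mathcal C$, $w\notin\mathfrak n$ and $w^2\mu=a\mu'$ in $\mathcal C$. Suppose that $\mu'<0$ at a point whose kernel meets $O$ in $\mathfrak q$. By Tarski's principle there is an $O$-homomorphism $\mathcal C\to k_{\mathfrak q}$ with $\mu'<0$ and $|t|\le1$.

Lift the value of $t$ to an element of $[-1,1]\subset O$. Since $O_{\mathfrak q}$ is henselian and $\mathcal C$ is étale, the homomorphism lifts to $\mathcal C\to O_{\mathfrak q}\subset R$ with this value of $t$. There $\mu'<0$, and so $\mu<0$. This contradicts the hypothesis.

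3) If $\mu_1$ vanishes at no point of $\mathcal L$, we are done by (D). Otherwise let $\chi$ be any point with $\chi(\mu_1)=0$, and put $\mathfrak q=O\cap\ker\chi$.

The element $\mu_1$ is nonzero in the domain $\mathcal L/\mathfrak q\mathcal L$. So $\ker\chi$ defines a closed point of the curve $\operatorname{Spec}(\mathcal C\otimes_Ok_{\mathfrak q})$. Its residue field is ordered and algebraic over $k_{\mathfrak q}$, hence equal to $k_{\mathfrak q}$. Since $\chi(\mu)=0$, the Archimedean hypothesis shows that all elements of $\chi(\mathcal C)$ are finite. Thus $\chi(\mathcal C)=O/\mathfrak q$.

This ring is local, so $\mathfrak n$ is the preimage of its maximal ideal. It follows that $\mathfrak p=\mathfrak o$ and that $\mathcal L$ has residue field $\mathbf R$. Moreover, every unit of $\mathcal L$ has at $\chi$ the sign of its residue.

4) Let $t_0\in\Omega$ be the residue of $t$. Let $e$ be the order of $\mu_1$ in $\mathcal L/\mathfrak o\mathcal L$, where $t-t_0$ is a uniformizer. The local ring $\mathcal L/\mu_1\mathcal L$ is quasi-finite over the henselian ring $O$, hence finite. By Nakayama's lemma it is spanned by $1,t,\dots,t^{e-1}$. So there are a monic $W\in O[t]$ of degree $e$ and $u\in\mathcal L$ with

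$$W=u\mu_1 .$$

Reducing modulo $\mathfrak o$, we see that $W\equiv(t-t_0)^e$ and that $u$ is a unit. Changing the signs of $W$ and $u$ if necessary, we make the residue of $u$ positive.

Let $\tau\in R$ be infinitely close to $t_0$, with $|\tau|\le1$. Hensel's lemma gives a local $O$-homomorphism $\mathcal L\to O$ with $t\mapsto\tau$, so $W(\tau)\ge0$ by step 2. All roots of $W$ are infinitely close to $t_0$. Therefore $W\ge0$ on the whole interval $[-1,1]$ of $R$.

Thus $W$ is a product, in $O[t]$, of squares, sums of two squares and factors $b\pm t$ with $b\ge1$. Since $2(1\pm t)=(1\pm t)^2+(1-t^2)$, we have $W\in T$.

Finally, $u>0$ at every point of $\mathcal L$. Where $\mu_1>0$ this follows from $W\ge0$, and where $\mu_1=0$ it follows from step 3. By (D) we get $u\in T$, and so $\mu_1=Wu/u^2\in T$. ❑

**Theorem 4.2.** *Let $F(t,y)$ be a real polynomial whose Hessian in $y$ is positive definite on $\Omega\times\mathbf R^m$. Suppose that the sets $B_t=\{y\mid F(t,y)\le0\}$, $t\in\Omega$, are uniformly bounded and that each contains a point with $F<0$. Let $M_t=A(t)B_t$ with a polynomial matrix $A$. If the origin lies in the relative interior of $H$, then $H$ is representable.*

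**Proof:** Passing to the linear span of $H$, we may assume that $H^\circ$ is compact. Put

$$N=\nabla_yF,\qquad Q=\nabla_y^2F,\qquad D=\det\begin{pmatrix}Q&N\\N^T&0\end{pmatrix}.$$

Neither $N$ nor $D$ vanishes on the compact set $X=\{(t,y)\mid t\in\Omega,\ F=0\}$. Let $\mathcal A_0$ be the ring $\mathbf R[t,y]/(F)$ with $D\langle N,N\rangle$ inverted. Its real points form $X$, so it is Archimedean by Schmüdgen's theorem ([13], Chapter 6). Put

$$\theta_c=1-\langle q,y\rangle,\qquad q=A(t)^Tc .$$

Then $c\in H^\circ$ if and only if $\theta_c\ge0$ on $X$.

The ring $\mathcal A=O\otimes_{\mathbf R}\mathcal A_0$ is also Archimedean. Its real points are the points of $X$, combined with the standard part map on $O$. In steps 1–3 we prove the following claim:

$$c\in O^n,\ \ \theta_c\ge0\text{ on the extension of }X\text{ to }R\quad\Longrightarrow\quad\theta_c\in T(\mathcal A).\tag{4.1}$$

1) We first treat the curve of Kuhn–Tucker points. Write $\theta=\theta_c$ and $\mathcal A'=\mathcal A[(1-\theta)^{-1}]$, so that $\mathcal A'/(\theta^2)=\mathcal A/(\theta^2)$. Put $\lambda=\langle q,N\rangle/\langle N,N\rangle$. Let $J\subset\mathcal A'$ be the ideal generated by the coordinates of $\lambda N-q$.

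The ring $\mathcal C=\mathcal A'/J$ is the localization of $O[t][y,\lambda]/(\lambda N-q,\,F)$ at $D\langle N,N\rangle\langle q,y\rangle$. In it, $\lambda\langle N,y\rangle=\langle q,y\rangle$, so $\lambda$ is a unit. The Jacobian determinant of the equations with respect to $(y,\lambda)$ equals $\lambda^{m-1}D$, which is a unit. Hence $\mathcal C$ is étale over $O[t]$.

Let $\mu$ be the image of $\theta$ in $\mathcal C$. The ring $\mathcal C/(\mu^2)$ is a quotient of $\mathcal A$, so it is Archimedean. Lemma 4.1 gives

$$\mu\in T(\mathcal C)+\mu^2\mathcal C .\tag{4.2}$$

2) Next we extend this certificate off the curve. Since $\mathcal C$ is étale, the projection $\mathcal A'/J^3\to\mathcal C$ has a section $\iota$ that is a homomorphism of $O[t]$-algebras. Put $y^*=\iota(y)$ and $\lambda^*=\iota(\lambda)$. Then

$$F(t,y^*)=0,\qquad q=\lambda^*N(t,y^*).$$

Let $\delta$ be a lift of $y-y^*$ to $\mathcal A'$. Its coordinates lie in $J$. Taylor's formula for $F$ gives $\langle N(t,y^*),\delta\rangle+\frac12\delta^TQ\delta\equiv0$ modulo $J^3$. Therefore

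$$\theta-\iota(\mu)\equiv-\langle q,\delta\rangle\equiv\tfrac12\lambda\,\delta^TQ\delta\pmod{J^3}.$$

In particular, $\iota(\mu)^2\equiv\theta^2-\theta\lambda\,\delta^TQ\delta$. Applying $\iota$ to (4.2) and lifting to $\mathcal A'$, we obtain

$$\theta=\sigma+b\theta^2+(\tfrac12-b\theta)\lambda\,\delta^TQ\delta+r,\qquad\sigma\in T(\mathcal A'),\quad b\in\mathcal A',\quad r\in J^3 .$$

Modulo $(\delta)+J^3$ we have $y=y^*$, hence $q=\lambda^*N$ and $\lambda=\lambda^*$. Thus $J=(\delta)+J^3$. Let $\gamma$ be a finite list of generators of $J^3$, and put $v=(\delta,\gamma)$. The entries of $v$ generate $J$. So the element $r-\gamma^T\gamma$ of $J^3$ is a quadratic form in $v$ with coefficients in $J$. Consequently,

$$\theta=\sigma+b\theta^2+v^TUv,\qquad U\equiv\begin{pmatrix}\frac12\lambda Q&0\\0&I\end{pmatrix}\pmod{J+(\theta)},\tag{4.3}$$

with a symmetric matrix $U$.

3) Now work in $\mathcal A/(\theta^2)$. Its real points form a compact subset of $X$. At such a point, $y$ maximizes the standard part of $\langle q,\cdot\rangle$ on $B_t$, with value $1$. By the Kuhn–Tucker theorem, $q=\lambda N$ with $\lambda>0$ there. So $J$ vanishes at the point, and $U\succ0$.

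Let $k$ be the size of $U$, and choose a real $\eta>0$ with $U\succ k\eta I$ at all real points. Approximate the square root of $U-k\eta I$ by a polynomial matrix $S$. We get $U=S^TS+k\eta I+E$, where $|E_{ij}|<\eta$ at all real points. By (A), $\eta\pm E_{ij}\in T$. The identity

$$4v^T(k\eta I+E)v=\sum_{i,j}\Big[(\eta+E_{ij})(v_i+v_j)^2+(\eta-E_{ij})(v_i-v_j)^2\Big]$$

shows that $v^TUv\in T$. By (4.3), $\theta\in T(\mathcal A)+\theta^2\mathcal A$. Fact (B) now proves (4.1).

4) It remains to bound the degrees. Exhaust $\mathcal A_0$ by finite-dimensional subspaces $V_1\subset V_2\subset\cdots$. Let $S_j$ be the set of $c\in\mathbf R^n$ for which $\theta_c=\sigma_0+(1-t^2)\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares of elements of $V_j$. Gram matrices show that $S_j$ is representable, and clearly $S_j\subset H^\circ$.

Suppose that there is $c_j\in H^\circ\setminus S_j$ for every $j$. In a nonprincipal ultrapower $R$ of $\mathbf R$, the bounded sequence $(c_j)$ defines a vector $c\in O^n$ satisfying the hypothesis of (4.1). The resulting certificate uses only elements of $O\otimes V_i$ for some $i$. By Łoś's theorem, $c_j\in S_i$ for infinitely many $j$, which is impossible for $j\ge i$.

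Hence $H^\circ=S_j$ for some $j$, and $H=H^{\circ\circ}$ is representable. ❑

**Corollary 4.3.** *Let $F$ and $B_t$ be as in Theorem 4.2. Then $H$ is representable in each of the following cases:*

1. *$M_t=B_t$;*
2. *$M_t=A(t)B_t$ with any polynomial matrix $A$, and $0\in\operatorname{int}B_t$ for all $t\in\Omega$.*

**Proof:** In the first case, move the origin into the interior of $H$. In the second case, a linear function that is nonpositive on $H$ vanishes on every $M_t$. So the origin lies in the relative interior of $H$. ❑

**Remark 4.1.** When nothing depends on $t$, the corollary reduces to a case of the theorem of Helton and Nie on positively curved bodies [9]. No smoothness or curvature is required of $H$ itself. A supporting hyperplane may touch the moving component at several times, to high order, or at all times.

We can now combine the results of Sections 3 and 4.

**Theorem 4.4.** *Let $m\ge2$, and let $B=\{y\in\mathbf R^m\mid F_1(y)\le0,\dots,F_r(y)\le0\}$ be compact with $0\in\operatorname{int}B$. Let each $F_i$ be affine or a polynomial with everywhere positive definite Hessian. Suppose that at every point of $B$ the gradients of the active constraints are independent. Then $B$ has the linear Balas property if and only if $B$ is a polytope or $B=\{F_i\le0\}$ for one index $i$. In all other cases the set (3.3) is not representable.*

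**Proof:** Sufficiency follows from Remark 2.1 and Corollary 4.3.

Suppose that $B$ is not a polytope. Then some nonlinear constraint, say $F_1$, is active on a nonempty closed set $\Gamma\subset\partial B$. If no other constraint is active on $\Gamma$, then $\Gamma$ is also open in the connected set $\partial B$. So $\Gamma=\partial B$, and $B=\{F_1\le0\}$.

Otherwise $F_1$ and another constraint, say $F_2$, are active at a common point of $B$. By independence of the gradients, there is a nearby point of $B$ at which only these two are active. Theorem 3.2 applies there. ❑

## 5. BALLS OF THE $\ell_p$-NORMS

For $1<p<\infty$ these balls have no corners, and for $p\ne2$ their curvature degenerates on the axes. The obstruction here is arithmetic. We obtain it by a Newton polygon argument of the kind used for Motzkin's polynomial.

**Lemma 5.1.** *Let $\alpha>1$ be rational and not an even integer. There are forms $u(t,\varepsilon)$, $v(t,\varepsilon)$ of positive degrees $\nu$, $\alpha\nu$, with $v\ge|u|^\alpha$, that have the following property. For any $\beta_0,\beta_1>0$ the function*

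$$\beta_0\,v(\tau,1)-u(\tau,1)\,Y^{\alpha-1}+\beta_1Y^\alpha\qquad(Y>0)\tag{5.1}$$

*is not a sum of squares of finite sums $\sum_sP_s(\tau)Y^s$ with polynomials $P_s$ and real exponents $s$.*

**Proof:** Let $r\ge2$ be the denominator of $\alpha/2$. Choose integers $e,k\ge1$ with $e\alpha/2=k+1/r$. Put

$$\pi=\prod_{i=1}^r(t-i\varepsilon),\qquad u=\pi^e,\qquad v=C\pi^{2k}(t^2+\varepsilon^2),\qquad\nu=er .$$

Then $\deg v=\alpha\nu$, and $|u|^\alpha=\pi^{2k}|\pi|^{2/r}\le v$ for large $C$.

Suppose that (5.1) equals $\sum_jG_j^2$, where $G_j=\sum_xP_{jx}(\tau)Y^{\alpha/2-x}$. Consider a nonzero $P_{jx}$. Letting $Y\to0$ shows that $x\le\alpha/2$.

We make two substitutions with a free constant $\zeta>0$. Distinct powers of $\zeta$ are linearly independent, so a bound on $G_j$ that holds for each $\zeta$ also holds for each of its terms.

1) Put $Y=\zeta\tau^{er}$ and let $\tau\to\infty$. Then $G_j=O(\tau^{er\alpha/2})$. Hence $\deg P_{jx}\le erx$.

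2) Put $Y=\zeta|\tau-i|^{2k/\alpha}$ and let $\tau\to i$, where $1\le i\le r$. Since $e\ge2k/\alpha$, we have $G_j=O(|\tau-i|^k)$. Hence $P_{jx}$ vanishes at $i$ to order at least $l=\lceil2kx/\alpha\rceil$, and $l\le k$.

Counting roots gives $rl\le erx$. Together with $x\le l\alpha/(2k)$, this yields

$$l\le ex\le l+\frac{l}{kr}.$$

So the fractional part of $ex$ is at most $1/2$, and it can equal $1/2$ only for $x=\alpha/2$. Also, $e\alpha/2$ is not an integer. Consequently, two occurring exponents $x,x'$ satisfy $e(x+x')\in\mathbf Z$ and $x+x'<\alpha$ if and only if both $ex$ and $ex'$ are integers.

Let $G_j'$ be the part of $G_j$ with $ex\in\mathbf Z$. Collecting in (5.1) the terms $Y^{\alpha-s}$ with $es\in\mathbf Z$ and $s<\alpha$, we get

$$\sum_j(G_j')^2=\beta_1Y^\alpha-u(\tau,1)Y^{\alpha-1}.$$

The right-hand side is negative when $u(\tau,1)>0$ and $Y$ is small, a contradiction. ❑

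**Theorem 5.2.** *Let $B$ be the unit ball of the $\ell_p$-norm in $\mathbf R^m$, where $m\ge2$ and $1\le p\le\infty$. Let $1/p+1/\alpha=1$.*

1. *$B$ has the linear Balas property if and only if $\alpha\in\{1,\infty\}\cup\{2,4,6,\dots\}$.*
2. *$B$ has the affine Balas property if and only if $p\in\{1,2,\infty\}$.*

**Proof:** For $p=1,2,\infty$ both properties hold by Remark 2.1. For irrational $p$ the ball is not semialgebraic, so both fail. Let $1<p<\infty$ be rational. The polar $B^\circ$ is the $\ell_\alpha$-ball.

1) Let $\alpha$ be an even integer. The boundary of $B$ consists of the points $(y_1^{\alpha-1},\dots,y_m^{\alpha-1})$ with $\sum y_i^\alpha=1$. Modulo this equation,

$$\alpha\Big(1-\sum_iq_i(t)y_i^{\alpha-1}\Big)=\Big(1-\sum_iq_i(t)^\alpha\Big)+\sum_i\big(q_i(t)^\alpha-\alpha q_i(t)y_i^{\alpha-1}+(\alpha-1)y_i^\alpha\big).$$

This is the SOS-convexity certificate of [10]. Each term of the last sum is a nonnegative binary form in $q_i(t)$ and $y_i$, hence a sum of squares. For $q\in B^\circ[d]$ the first bracket on the right has a certificate of bounded degree by Remark 2.1.

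So $q\in B^\circ[d]$ if and only if the left-hand side equals $\sigma_0+(1-t^2)\sigma_1$ modulo the equation, with sums of squares of degree bounded in terms of $\alpha$ and $d$. Thus $B^\circ[d]$ is representable, and the linear property holds.

2) Let $\alpha$ not be an even integer. For small $y>0$ put $\phi(y)=(1-y^\alpha)^{1/p}$. Then $(y^{\alpha-1},\phi(y),0,\dots,0)\in B$, and $1-\phi(y)=y^\alpha/p+O(y^{2\alpha})$.

Take $u,v,\nu$ from Lemma 5.1 and put $z=(u,1-v,0,\dots,0)$. For small $t$ and $\varepsilon$ we have $|u|^\alpha+(1-v)^\alpha\le1$, so $z\in B^\circ$. The function $\ell_y(q)=1-q_1y^{\alpha-1}-q_2\phi(y)$ is nonnegative on $B^\circ$. With $2w=\alpha\nu$, the limit in Lemma 2.2 is

$$v(\tau,1)-u(\tau,1)Y^{\alpha-1}+Y^\alpha/p .$$

By Lemmas 2.2 and 5.1, $B^\circ[\alpha\nu]$ is not representable. Both properties fail.

3) It remains to refute the affine property for $\alpha=4,6,\dots$. Here $1<p<2$, so Lemma 5.1 applies with $p$ in place of $\alpha$. It gives forms $u,v$ of degrees $\nu,p\nu$ with $v\ge|u|^p$. Put $\gamma=(p-1)\nu+1$ and

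$$z=(q_0,q)=\big(v+\varepsilon^{\alpha\gamma};\ \varepsilon^\gamma u,\ v,\ 0,\dots,0\big).$$

Since $|u|^\alpha\le v^{\alpha-1}$, we have $\varepsilon^{\alpha\gamma}|u|^\alpha+v^\alpha\le(v+\varepsilon^{\alpha\gamma})^\alpha$. Thus $z\in P(B)$.

The function $\ell_y=q_0-q_1y^{\alpha-1}-q_2\phi(y)$ is nonnegative on $P(B)$, and

$$\ell_y(z)=\varepsilon^{\alpha\gamma}-\varepsilon^\gamma uy^{\alpha-1}+v\,(1-\phi(y)).$$

Under the substitution $t=\varepsilon\tau$, $y=\varepsilon Y_1$ all three terms have order $\alpha\gamma=p\nu+\alpha$ in $\varepsilon$. The limit in Lemma 2.2 is therefore

$$1-u(\tau,1)Y_1^{\alpha-1}+v(\tau,1)Y_1^\alpha/p .$$

Divide by $Y_1^\alpha$ and put $Y=Y_1^{1-\alpha}$. The result is $Y^p-u(\tau,1)Y^{p-1}+v(\tau,1)/p$, which has the form (5.1) with exponent $p$. Hence $P(B)[p\nu]$ is not representable. ❑

**Remark 5.1.** The body $y_1^4+y_2^4\le1$ has $\alpha=4/3$. So the positive definite Hessian in Theorems 4.2 and 4.4 cannot be replaced by strict convexity.

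**Remark 5.2.** By Lemma 2.1, the first part of Theorem 5.2 also settles a conjunctive question. For $m\ge2$, the constraint $\|q(t)\|_\alpha\le1$ for all $t\in\Omega$ has a semidefinite description in every degree exactly when $\alpha$ is $1$, $\infty$ or an even integer. It has one for the $\ell_4$-norm, but not for the $\ell_3$-norm.

## REFERENCES

[1] Balas, E., "Disjunctive programming", *Annals of Discrete Mathematics*, 5 (1979) 3-51.

[2] Bochnak, J., Coste, M., and Roy, M.-F., *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] Bodirsky, M., Kummer, M., and Thom, A., "Spectrahedral shadows and completely positive maps on real closed fields", arXiv:2206.06312.

[4] Ceria, S., and Soares, J., "Convex programming for disjunctive convex optimization", *Mathematical Programming*, 86 (1999) 595-614.

[5] Dette, H., and Studden, W.J., "Matrix measures, moment spaces and Favard's theorem for the interval [0,1] and [0,∞)", *Linear Algebra and its Applications*, 345 (2002) 169-193.

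[6] Eremin, I.I., "About the problem of disjunctive programming", *Yugoslav Journal of Operations Research*, 10 (2) (2000) 149-161.

[7] Fawzi, H., "The set of separable states has no finite semidefinite representation except in dimension 3×2", *Communications in Mathematical Physics*, 386 (2021) 1319-1335.

[8] Gouveia, J., Parrilo, P.A., and Thomas, R.R., "Lifts of convex sets and cone factorizations", *Mathematics of Operations Research*, 38 (2013) 248-264.

[9] Helton, J.W., and Nie, J., "Sufficient and necessary conditions for semidefinite representability of convex hulls and sets", *SIAM Journal on Optimization*, 20 (2009) 759-791.

[10] Helton, J.W., and Nie, J., "Semidefinite representation of convex sets", *Mathematical Programming*, 122 (2010) 21-64.

[11] Klee, V., "Some characterizations of convex polyhedra", *Acta Mathematica*, 102 (1959) 79-107.

[12] Kuhlmann, S., and Marshall, M., "Positivity, sums of squares and the multi-dimensional moment problem", *Transactions of the American Mathematical Society*, 354 (2002) 4285-4301.

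[13] Marshall, M., *Positive Polynomials and Sums of Squares*, American Mathematical Society, Providence, 2008.

[14] Netzer, T., Plaumann, D., and Schweighofer, M., "Exposed faces of semidefinitely representable sets", *SIAM Journal on Optimization*, 20 (2010) 1944-1955.

[15] Scheiderer, C., "Sums of squares on real algebraic surfaces", *Manuscripta Mathematica*, 119 (2006) 395-410.

[16] Scheiderer, C., "Weighted sums of squares in local rings and their completions, I", *Mathematische Zeitschrift*, 266 (2010) 1-19.

[17] Scheiderer, C., "Semidefinite representation for convex hulls of real algebraic curves", *SIAM Journal on Applied Algebra and Geometry*, 2 (2018) 1-25.

[18] Scheiderer, C., "Spectrahedral shadows", *SIAM Journal on Applied Algebra and Geometry*, 2 (2018) 26-44.

[19] Scheiderer, C., "Second-order cone representation for convex sets in the plane", *SIAM Journal on Applied Algebra and Geometry*, 5 (2021) 114-139.

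[20] The Stacks Project Authors, *The Stacks Project*, chapters "Commutative Algebra" and "More on Algebra", https://stacks.math.columbia.edu.
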